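\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\DG}{D_{-G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Two-Sided Universality of the Logistic Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Painsky and Wornell showed that the regret of a smooth, proper and convex binary loss is at most a constant times the Kullback-Leibler (KL) divergence. Their bound can exceed the regret by an arbitrarily large factor. We show that it remains valid, with the same constant, after both distributions are passed through a suitable noisy channel, and that it then has a matching lower bound. The ratio between the two sides can be made arbitrarily close to $4$ for every such loss, and $4$ is optimal. Thus, minimizing the log-loss of a noisy label minimizes the regret itself to within a constant factor, over any model class. We also treat all smooth, proper and convex losses on $m$ letters, separable or not. For forecasts whose entries are at least $\delta$, the ratio can be made $O(\log^{m-2}(1/\delta))$, and the exponent $m-2$ is optimal. In particular, a universal constant ratio exists only for the binary alphabet.
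\end{abstract}

\section{Introduction}

Suppose that a clinic must choose one of several imperfect models for the risk of a rare complication, and that the model will be audited with the quadratic loss. The clinic chooses by maximum likelihood, that is, by minimizing the log-loss. If some model has a small KL divergence from the truth, the audit will go well. If none has, the clinic may discard a model with an excellent quadratic score in favor of a poor one. An upper bound on the quadratic regret cannot exclude this. What is needed is a bound that is also tight.

Painsky and Wornell \cite{pw18} proved that the KL divergence, multiplied by any constant $C>-\frac12G''(\frac12)$, dominates the regret of a smooth, proper and convex binary loss with generalized entropy $G$. They obtained similar bounds on larger alphabets for separable divergences, and under an assumed bound on the Hessian \cite{pw18,pw20}. The best constant for a given loss is the largest curvature of its entropy relative to Shannon's, which van Erven, Reid and Williamson \cite{erven} identified as the reciprocal of the mixability constant. All of these comparisons are one-sided. No choice of constant can reverse them, since the KL divergence is unbounded while the regret is often bounded.

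In this work we replace the KL divergence by a smaller one, namely the KL divergence at the output of a channel matched to the loss. For binary labels this strengthens the inequality of \cite{pw18} for every constant that it allows, and adds a converse with an optimal universal factor. For larger alphabets we determine the exponent of the logarithmic factor that must be paid.

Evaluating the log-loss after a channel is familiar from learning with label noise, where it is called forward correction \cite{patrini}. There the channel is given, whereas here it is designed. A different equivalence between the log-loss and other criteria, specific to lossy compression, appears in \cite{no}. Our binary construction rests on the classical equivalence of quasi-concave and operator monotone functions from interpolation theory \cite{peetre,bl,ameur}. Most of the work lies in the larger alphabets.

\section{Basic Definitions}

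Let $Y$ take $m$ values. Denote the probability simplex by $\Delta$, its relative interior by $\Delta^\circ$ and its vertices by $e_y$. Let $\Delta_\delta=\{q\in\Delta:\min_yq_y\ge\delta\}$ and $T=\{u\in\R^m:\sum_yu_y=0\}$. Inequalities between vectors are coordinatewise. For a symmetric bilinear form $H$ we write $H[u]=H[u,u]$, and $\preceq$ is the usual order on such forms. Logarithms are natural.

A loss $l(y,q)\in[0,\infty]$ has expected value $L(p,q)=\sum_yp_yl(y,q)$. It is \emph{proper} if $L(p,\cdot)$ is minimized at $p$. Its \emph{generalized entropy} is $G(p)=L(p,p)$, and its \emph{regret} is the Bregman divergence $\DG(p\|q)=L(p,q)-G(p)$ \cite{savage}. We call a proper loss \emph{admissible} if each $l(y,\cdot)$ is convex, continuous as a map into $[0,\infty]$, and finite and $C^2$ on $\Delta^\circ$, and if the loss is fair ($l(y,e_y)=0$) and regular ($G$ is continuous on $\Delta$). For $m=2$ this is the setting of \cite{pw18}. In that case we take $Y\in\{0,1\}$, identify $q$ with the probability of $Y=1$, and call $w=-G''$ the \emph{weight function}.

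On $\Delta^\circ$, properness gives $\partial_uG(x)=\sum_yu_yl(y,x)$ for $u\in T$. Hence $G$ is $C^3$ there. With $H(x)=-\nabla^2G(x)\succeq0$, regarded as a form on $T$, we have
\begin{equation}\label{grad}
\partial_uL(p,\cdot)(x)=H(x)[x-p,u].
\end{equation}

A \emph{channel} $W$ assigns to each label $y$ an output distribution, with density $a_y(z)$ relative to some measure $\mu$. We write $pW$ for the output distribution when $Y\sim p$. The Fisher information of the family $x\mapsto xW$ is the form
\[
I_W(x)=\int J_{a(z)}(x)\,\mu(dz),\qquad\text{where}\quad J_a(x)[u]=\frac{\ip au^2}{\ip ax}\quad(a\ge0,\ u\in T)
\]
and $J_0=0$. Taylor's formula and Tonelli's theorem give, with $x_s=q+s(p-q)$,
\begin{equation}\label{taylor}
\DG(p\|q)=\int_0^1(1-s)H(x_s)[p-q]\,ds,\qquad
\KL(pW\|qW)=\int_0^1(1-s)I_W(x_s)[p-q]\,ds
\end{equation}
for $p\in\Delta$ and $q\in\Delta^\circ$. For $m=2$ these formulas extend to the endpoints.

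We say that a pair $(\lambda,W)$, with $\lambda>0$, \emph{simulates} $l$ \emph{with distortion} $K$ on a set of pairs $(p,q)$ if, on that set,
\begin{equation}\label{sim}
\DG(p\|q)\le\lambda\,\KL(pW\|qW)\le K\,\DG(p\|q).
\end{equation}
If (\ref{sim}) holds for all $p$ near an interior point $q$, then letting $p\to q$ gives $H(q)\preceq\lambda I_W(q)\preceq KH(q)$.

\section{Main Result}

\begin{theorem}\label{main}
\emph{(a)} Let $l$ be an admissible binary loss, and let $C_0=\sup_{0<q<1}q(1-q)w(q)$. Then $C_0\le-\frac12G''(\frac12)$, and for every $C>C_0$ there is a channel $W$ such that, for all $p,q\in[0,1]$,
\begin{equation}\label{two}
\DG(p\|q)\;\le\;C\,\KL(pW\|qW)\;\le\;\frac{4C}{C-C_0}\,\DG(p\|q).
\end{equation}
In particular, $l$ can be simulated on $[0,1]^2$ with any distortion $K>4$.

\emph{(b)} For every $K<4$, some admissible binary loss cannot be simulated on $(0,1)^2$ with distortion $K$ by any pair $(\lambda,W)$.
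\end{theorem}
The proof is given in Appendix A.

The data processing inequality says that $\KL(pW\|qW)\le\KL(p\|q)$. The left half of (\ref{two}) therefore implies Theorem 1 of \cite{pw18}, for every constant allowed there. The right half shows that the new bound is within a fixed factor of the regret at every pair $(p,q)$. It turns the minimization of an upper bound into an approximation guarantee.

\begin{corollary}\label{cor}
Let $X$ be a feature vector, let $p(X)=P(Y=1|X)$, and let $\mathcal Q$ be any class of predictors. Take $l,C,W$ as in Theorem \ref{main}(a). If $q^W$ minimizes $E\,\KL(p(X)W\|q(X)W)$ over $\mathcal Q$, then
\[
E\,\DG\big(p(X)\|q^W(X)\big)\le\frac{4C}{C-C_0}\,\inf_{q\in\mathcal Q}E\,\DG\big(p(X)\|q(X)\big).
\]
\end{corollary}
To see this, apply the left half of (\ref{two}) to $q^W$ and the right half to each competitor. The predictor $q^W$ is the population maximum likelihood fit to labels that have been passed through $W$. The class $\mathcal Q$ need not be convex or contain the truth.

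We turn to larger alphabets. No separability is assumed.

\begin{theorem}\label{multi}
There are constants $C_m,c_m>0$, depending only on $m$, with the following properties.

\emph{(a)} Let $m\ge2$ and $0<\delta\le1/m$. Every admissible loss on $m$ letters can be simulated on $\Delta\times\Delta_\delta$, using a channel with finitely many outputs, with distortion
\[
K=C_m\log^{m-2}(1/\delta).
\]

\emph{(b)} Let $m\ge3$. For every sufficiently small $\delta$ there is an admissible loss on $m$ letters, every simulation of which on $\Delta_\delta\times\Delta_\delta$ has distortion
\[
K\ge c_m\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{m-2}.
\]
\end{theorem}
Part (a) is proved in Appendix B and part (b) in Appendix C.

For fixed $m$, the worst-case distortion is thus $(\log(1/\delta))^{m-2+o(1)}$. The constant in (a) does not depend on the loss, however ill-conditioned its Hessian may be. Corollary \ref{cor} carries over, with the factor in (a), to predictors with values in $\Delta_\delta$.

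\section{Illustrations}

We give two examples in closed form. The first is the quadratic loss, for which $w=2$ and $C_0=\frac12$. The binary symmetric channel with crossover probability $(1-\theta)/2$ has $I_W(q)=4\theta^2/(1-\theta^2(2q-1)^2)$. For $\theta^2=\frac12$ this lies between $2$ and $4$, so
\[
(p-q)^2\le\KL(pW\|qW)\le2(p-q)^2.
\]
This sharpens the example $(p-q)^2\le\KL(p\|q)$ of \cite{pw18}. Now let the true risk at the clinic be a small $\epsilon>0$, and let the available forecasts be $0$ and $\frac12$. The log-loss selects $\frac12$, whose quadratic regret is nearly $\frac14$. The noisy log-loss selects $0$, whose regret is $\epsilon^2$.

The second example is the asymmetric loss $l(0,q)=q$, $l(1,q)=q-1-\log q$, with $w(q)=1/q$ and $C_0=1$. The Z-channel that keeps a $1$ with probability $\theta$, and otherwise outputs $0$, has $I_W(q)=\theta/(q(1-\theta q))$. With $\lambda=1/\theta$ it has distortion $1/(1-\theta)$. The ratio of the two weight functions is unbounded, so no single channel serves both examples. The dependence of $W$ on the loss is therefore unavoidable.

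\section{Conclusions and discussion}

Up to a factor arbitrarily close to $4$, the regrets of admissible binary losses are the scaled log-loss regrets of noisy labels. To this accuracy, choosing a convex proper loss amounts to choosing a noise model. On $m$ letters the same holds up to a logarithmic factor with exponent $m-2$.

Two quantitative questions remain. The bounds in Theorem \ref{multi} differ by a power of $\log\log(1/\delta)$, and we have not closed this gap. Also, our proof gives a constant $C_m$ that is doubly exponential in $m$, and we do not know its true growth.

\section*{Appendix A: Proof of Theorem \ref{main}}

Put $t=q/(1-q)$ and $\phi(t)=qw(q)$. By (\ref{grad}), $\phi(t)=\partial_ql(0,q)$ and $\phi(t)/t=-\partial_ql(1,q)$. Convexity of the loss thus says that $\phi$ is \emph{quasi-concave}: $\phi(t)$ is nondecreasing and $\phi(t)/t$ is nonincreasing (compare \cite[Theorem 29]{reid}). Equivalently,
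\begin{equation}\label{qc}
\phi(t)\le\phi(s)\max(1,t/s)\qquad(s,t>0).
\end{equation}
Taking $s=1$ gives $C_0=\sup_t\phi(t)/(1+t)\le\phi(1)=-\frac12G''(\frac12)$.

\subsection*{Part (a)}
If $\phi\equiv0$, use a channel with one output. Otherwise $\phi>0$ everywhere. We start with the classical regularization \cite{peetre,bl}. The function $\hat\phi(t)=\inf_s\phi(s)(1+t/s)$ is concave, and $\phi\le\hat\phi\le2\phi$ by (\ref{qc}). Like every nonnegative concave function on $(0,\infty)$, it has the form $\alpha+\beta t+\int\min(s,t)\,\nu(ds)$ with $\alpha,\beta,\nu\ge0$. Since $\min(s,t)\le2st/(s+t)\le2\min(s,t)$, the function
\[
g(t)=\alpha+\beta t+\int\frac{2st}{s+t}\,\nu(ds)
\]
satisfies $\phi\le g\le4\phi$. Set $\gamma=g/(C-C_0)$.

We use the following fact \cite[Theorems 6.2 and 7.3]{ssv}. If a finite nonzero function on $(0,\infty)$ has the form $\alpha'+\beta't+\int\frac{t}{s+t}\nu'(ds)$ with $\alpha',\beta',\nu'\ge0$, then its reciprocal has the form $\alpha''/t+\beta''+\int_{(0,\infty)}\frac{\sigma(ds)}{s+t}$ with $\alpha'',\beta'',\sigma\ge0$. Apply this to $1+t+\gamma(t)$. Its reciprocal is at most $1/(1+t)$, so the limits $t\to0$ and $t\to\infty$ show that
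\[
\frac1{1+t+\gamma(t)}=\int\frac{\sigma(ds)}{s+t},\qquad\int\sigma(ds)\le1,\qquad\int\frac{\sigma(ds)}s\le1.
\]
Let $W$ output $s\in(0,\infty)$ according to $\sigma(ds)$ when $Y=0$, and according to $\sigma(ds)/s$ when $Y=1$. With the remaining probability, let it output a separate symbol that reveals $Y$.

For $\bar a=(1-q)a_0+qa_1>0$ we have the identity
\[
q(1-q)\frac{(a_1-a_0)^2}{\bar a}=qa_0+(1-q)a_1-\frac{a_0a_1}{\bar a}.
\]
Integrating it over the outputs gives
\[
q(1-q)I_W(q)=1-(1+t)\int\frac{\sigma(ds)}{s+t}=\frac{\gamma(t)}{1+t+\gamma(t)}.
\]
Hence $f(t)=CqI_W(q)$ satisfies
\[
\frac1{f(t)}=\frac{C-C_0}{C\,g(t)}+\frac1{C(1+t)}.
\]
The right side is at most $1/\phi(t)$, because $g\ge\phi$ and $1+t\ge\phi(t)/C_0$. It is at least $(C-C_0)/(4C\phi(t))$, because $g\le4\phi$. Thus $w\le CI_W\le\frac{4C}{C-C_0}w$, and (\ref{taylor}) gives (\ref{two}).

\subsection*{Part (b)}
For any $(\lambda,W)$, the function $f(t)=\lambda qI_W(q)=\lambda\int(a_1-a_0)^2\frac{t}{a_0+a_1t}\,d\mu$ is a nonnegative mixture of the functions $t/(s+t)$, $s\ge0$, and $t$. We claim that for $R>1$ and $n\ge1$,
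\begin{equation}\label{zig}
\sum_{j=1}^nU_j\le\Big(\frac14+\frac5R\Big)\sum_{j=0}^nV_j,\qquad\text{where}\quad U_j=\frac{f(R^{2j})}{R^j},\quad V_j=\frac{f(R^{2j+1})}{R^j}.
\end{equation}
It suffices to treat $f(t)=t/(s+t)$, as $f(t)=t$ is a limit of multiples of these. If $s\ge R^{2j+1}$ then $U_j\le2V_j/R$. If $s\le R^{2j-1}$ then $U_j\le2V_{j-1}/R$. At most one index $j$ falls in neither case. For that index, the identity $1/V_{j-1}+1/V_j=(1+1/R)/U_j$ gives $U_j\le\frac14(1+1/R)(V_{j-1}+V_j)$. Summing proves (\ref{zig}).

Let $\phi_*(t)$ equal $R^j$ on $[R^{2j},R^{2j+1}]$ and $t/R^{j+1}$ on $[R^{2j+1},R^{2j+2}]$, for $j\in\mathbb Z$. The function $x\mapsto\log\phi_*(e^x)$ is continuous with slopes in $[0,1]$. Mollifying it yields a smooth quasi-concave $\phi$ within a factor $1+\epsilon$ of $\phi_*$. Put $w(q)=\phi(t)/q$, $l(0,q)=\int_0^qxw(x)\,dx$ and $l(1,q)=\int_q^1(1-x)w(x)\,dx$. This loss is proper, convex and fair. By (\ref{qc}) it is at most $\phi(1)$ times the log-loss, so it is admissible. A simulation with distortion $K$ has $\phi\le f\le K\phi$, and (\ref{zig}) gives
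\[
n\le(1+\epsilon)^2\Big(\frac14+\frac5R\Big)K(n+1).
\]
For $K<4$ this fails when $n,R$ are large and $\epsilon$ is small. \hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{multi}(a)}

In this appendix, $\lesssim$ and $\asymp$ hide positive constants that depend only on $m$. Between forms, they refer to the order $\preceq$. We first show that a single channel output can capture the curvature at any given point and in any given direction, without exceeding it anywhere (Lemma \ref{atom}). We then combine outputs with little overlap.

Extend $H$ to positive vectors by $H(sx)=H(x)/s$, still as a form on $T$, and write $\|u\|_x=H(x)[u]^{1/2}$. Differentiating (\ref{grad}) shows that the Hessian of $L(p,\cdot)$ at $x\in\Delta^\circ$ is $H-\partial_{p-x}H=-\partial_pH$ (see \cite{sun} for convexity criteria of this kind). Convexity of the loss therefore gives
\begin{equation}\label{mono}
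0<x\le x'\quad\Longrightarrow\quad H(x')\preceq H(x).
\end{equation}

\begin{lemma}\label{tri}
For $x,x'\in\Delta^\circ$ and $p^+,p^-\in\Delta$,
\[
-H(x)[p^+-x,p^--x]\le27\max_{p\in\{x,p^+,p^-\}}\|p-x'\|_{x'}^2.
\]
\end{lemma}
\begin{IEEEproof}
Call the maximum $B$, and let $k(z)=-H(z)[p^+-z,p^--z]$. By (\ref{grad}), $k(z)$ is the derivative of $L(p^-,\cdot)$ at $z$ in the direction $p^+-z$. Convexity along the segment to $p^+$ gives $k((1-s)z+sp^+)\ge(1-s)k(z)$ for $0\le s<1$. By symmetry the same holds for $p^-$. Move from $x$ towards $p^+$ with $s=\frac12$, and then towards $p^-$ with $s=\frac13$. For $z=(x+p^++p^-)/3$ and $d=(p^+-p^-)/3$, this gives
\[
k(x)\le3k(z)\le\tfrac34\|p^+-p^-\|_z^2=\tfrac{27}4\|d\|_z^2.
\]
The function $\psi=\DG(\cdot\|x')$ is nonnegative and has Hessian $H$. The tangent inequality for $L(p,\cdot)$ at $x'$ gives $\psi(p)\le\|p-x'\|_{x'}^2$. Since $z\pm d=(x+2p^\pm)/3$, it follows that $\psi(z\pm d)\le B$. Also $0<z+sd\le2z$ for $|s|\le1$. By (\ref{mono}),
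\[
2B\ge\psi(z+d)+\psi(z-d)-2\psi(z)=\int_{-1}^1(1-|s|)\|d\|^2_{z+sd}\,ds\ge\tfrac12\|d\|_z^2.
\]
The two displays give $k(x)\le27B$.
\end{IEEEproof}

\begin{lemma}\label{ray}
For $r\in\Delta^\circ$ and $v\in T$,
\[
\|v\|_r\lesssim\sup_{\tau\ne0}\ \inf_{q\in\Delta^\circ}\|v-\tau(q-r)\|_q.
\]
\end{lemma}
\begin{IEEEproof}
Let $\epsilon$ be any number larger than the right side. We show that $\|v\|_r\lesssim\epsilon$. For $x>0$ and $\tau\ge0$, define
\[
g_x(\tau)=\min\big\{\max(\|u^+-v\|_x,\|u^-+v\|_x):\ u^\pm\in T,\ u^\pm\ge-\tau r\big\}.
\]
The constraints say that $u^\pm\in\tau(\Delta-r)$. The function $g_x$ is continuous, convex and nonincreasing. It equals $\|v\|_x$ at $0$ and vanishes for large $\tau$.

\emph{Step 1: a sequence of base points.} Set $x_0=r$. As long as $\|v\|_{x_k}>2\epsilon$, choose $\tau_k>0$ with $g_{x_k}(\tau_k)=2\epsilon$. By the choice of $\epsilon$, there are $q_k^\pm\in\Delta^\circ$ with
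\begin{equation}\label{qk}
\big\|\tfrac{\tau_k}2(q_k^\pm-r)\mp v\big\|_{q_k^\pm}\le\epsilon.
\end{equation}
Put $x_{k+1}=x_k+q_k^++q_k^-$. By (\ref{mono}), $g_{x_{k+1}}(\tau_k/2)\le\epsilon$. Hence $\tau_{k+1}<\tau_k/2$ if the process continues.

\emph{Step 2: the process stops.} A \emph{node} is a pair $(k,\tau)$ with $k\ge1$ and $\tau=2^j\tau_k<\tau_{k-1}/2$ for an integer $j\ge0$. Its \emph{drop} is $g_{x_k}(\tau)-g_{x_k}(2\tau)\in[0,2\epsilon]$. For each $k\ge1$ for which $\tau_k$ is defined, the drops telescope to at least $\epsilon$. The $\tau$-values of distinct nodes differ by a factor of at least $2$. At each node choose a minimizer $(u^+,u^-)$ for $g_{x_k}(\tau)$. The \emph{type} of the node is the set of those of the $2m$ inequality constraints that are tight at this minimizer.

Let $(k,\tau)$ and $(k',\tau')$ have the same type, with minimizers $u$ and $u'$, and let $\tau'<\tau$. Then $k'\ge k$. For small $\beta>0$, the pair $u'+\beta(u'-u)$ is feasible at $\tau''=\tau'-\beta(\tau-\tau')$, since tight constraints stay tight and slack ones stay slack. The triangle inequality and (\ref{mono}) give
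\[
g_{x_{k'}}(\tau'')\le(1+\beta)g_{x_{k'}}(\tau')+\beta g_{x_k}(\tau)\le g_{x_{k'}}(\tau')+4\beta\epsilon.
\]
By convexity of $g_{x_{k'}}$, the drop at $(k',\tau')$ is at most $4\epsilon\tau'/(\tau-\tau')\le8\epsilon\tau'/\tau$. Take $\tau$ to be the largest value of its type and sum the geometric series. The drops of one type then total at most $2\epsilon+8\epsilon$. There are at most $4^m$ types. So the process stops at some $n\le1+10\cdot4^m$, with $\|v\|_{x_n}\le2\epsilon$.

\emph{Step 3: returning to $r$.} Let $\bar x_k=x_k/(2k+1)\in\Delta^\circ$, and fix $k<n$. By (\ref{qk}), $\|q_j^++q_j^--2r\|_{x_{j+1}}\le4\epsilon/\tau_j$ for all $j\le k$. Averaging and using (\ref{mono}),
\[
\|\bar x_k-r\|_{x_k}\le4\epsilon/\tau_k,\qquad\|\bar x_{k+1}-r\|_{x_{k+1}}\le4\epsilon/\tau_k.
\]
Write a minimizer for $g_{x_k}(\tau_k)$ as $u^\pm=\tau_k(p^\pm-r)$ with $p^\pm\in\Delta$. Then $\|\tau_k(p^\pm-\bar x_k)\mp v\|_{x_k}\le6\epsilon$, so
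\[
-\tau_k^2H(x_k)[p^+-\bar x_k,p^--\bar x_k]\ge\|v\|_{x_k}^2-12\epsilon\|v\|_{x_k}-36\epsilon^2\ge\tfrac12\|v\|_{x_k}^2-108\epsilon^2.
\]
Moreover, $\tau_k\|p-\bar x_{k+1}\|_{x_{k+1}}\le\|v\|_{x_{k+1}}+8\epsilon$ for $p\in\{\bar x_k,p^+,p^-\}$. Apply Lemma \ref{tri} with $x=\bar x_k$ and $x'=\bar x_{k+1}$. The normalization costs a factor $(2k+3)/(2k+1)\le3$, and we obtain
\[
\tfrac12\|v\|_{x_k}^2-108\epsilon^2\le81\big(\|v\|_{x_{k+1}}+8\epsilon\big)^2.
\]
Therefore $\|v\|_{x_k}+10\epsilon\le13(\|v\|_{x_{k+1}}+10\epsilon)$, and $\|v\|_r\le12\cdot13^n\epsilon$.
\end{IEEEproof}

\begin{lemma}\label{atom}
If $r\in\Delta^\circ$ and $H(r)[v]>0$, there is a vector $a\ge0$ such that $J_a(x)\preceq H(x)$ for all $x>0$ and $H(r)[v]\lesssim J_a(r)[v]$.
\end{lemma}
\begin{IEEEproof}
For $\tau\neq0$ and $z\in T$, let $\Psi(z)=\inf_{q\in\Delta^\circ}\|z-\tau(q-r)\|_q^2$. By Lemma \ref{ray} we can fix $\tau$ so that $H(r)[v]\lesssim\Psi(v)$. For a convex combination $q=\sum_{j=1}^m\theta_jq_j$ and any $u_j\in T$, (\ref{mono}) gives
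\[
\Big\|\sum_j\theta_ju_j\Big\|_q^2\le m\sum_j\theta_j^2\|u_j\|_q^2\le m\sum_j\theta_j\|u_j\|_{q_j}^2.
\]
Since $\dim T=m-1$, Carath\'eodory's theorem shows that the convex envelope of $\Psi$ is at least $\Psi/m$. Let $2\zeta$ be a subgradient of the envelope at $v$, and put $b=\Psi(v)/m>0$. For all $q\in\Delta^\circ$ and $u\in T$,
\[
\|u\|_q^2\ge\Psi(u+\tau(q-r))\ge2\ip\zeta u-\alpha(q),\qquad\text{where}\quad\alpha(q)=2\ip\zeta v-2\tau\ip\zeta{q-r}-b.
\]
Taking $u=0$ gives $\alpha\ge0$, and in particular $\ip\zeta v>0$. So the affine function $\alpha$ is nonconstant, and it is positive on $\Delta^\circ$. Optimizing over multiples of $u$ gives $\ip\zeta u^2\le\alpha(q)\|u\|_q^2$.

Set $a_y=\alpha(e_y)/(4\tau^2)$. Then $J_a(q)[u]=\ip\zeta u^2/\alpha(q)\le H(q)[u]$ on $\Delta^\circ$, and by homogeneity $J_a\preceq H$ at all positive vectors. Finally, $J_a(r)[v]=\ip\zeta v^2/(2\ip\zeta v-b)\ge b$.
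\end{IEEEproof}

The next lemma handles a whole one-parameter family of outputs at the cost of a constant factor. We write $\eta^{\otimes2}$ for the form $u\mapsto\ip\eta u^2$.

\begin{lemma}\label{line}
Let $\rho=2^{-N}$, and let $P(t)\succeq0$, $t\in[\rho,1]$, be forms on $\R^m$ with $P(t)$ nonincreasing and $tP(t)$ nondecreasing. Suppose that for each $t$ there are $c(t)>0$ and $\eta(t)\in[1,2]^m$ with $c(t)\eta(t)^{\otimes2}\lesssim P(t)\lesssim c(t)\,\mathrm{Id}$. Then there are finitely many $\kappa_i,s_i>0$ and $\eta_i\in[\frac14,3]^m$ with
\[
P(t)\asymp\sum_i\frac{\kappa_i\,\eta_i^{\otimes2}}{s_i+t}\qquad(\rho\le t\le1).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: vectors of arbitrary sign.} We realize $P$ as a quadratic $K$-functional, in the sense of real interpolation \cite{bl}. For $0\le k\le N$ let $t_k=2^k\rho$ and $P_k=P(t_k)$, and set $P_{-1}=P_{N+1}=0$. The forms $A_k=P_k-P_{k+1}$ and $B_k=t_k(P_k-\frac12P_{k-1})$ are positive semidefinite, with $\sum_{k\ge j}A_k=P_j$ and $\sum_{k\le j}B_k=t_jP_j$. For a sequence $f=(f_0,\dots,f_N)$ of vectors in $\R^m$, define
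\[
Q_0[f]=\sum_kA_k[f_k]+\sum_{k<N}P_k[f_{k+1}-f_k],\qquad
Q_1[f]=\sum_kB_k[f_k]+\sum_{k<N}t_kP_k[f_{k+1}-f_k].
\]
Let $\hat P(t)[u]$ be the minimum of $Q_0[f]+Q_1[g]/t$ subject to $f_k+g_k=u$ for all $k$.

Taking $f_k=u$ for $k>j$ and $f_k=0$ otherwise shows that $\hat P(t_j)\preceq4P_j$. Conversely, take any feasible $f,g$, and let $d_i=f_{i+1}-f_i=g_i-g_{i+1}$. Write $f_j=f_k-\sum_{j\le i<k}d_i$ for $k\ge j$, and $g_j=g_k-\sum_{k\le i<j}d_i$ for $k\le j$. The Minkowski and Cauchy-Schwarz inequalities give
\begin{align*}
\sqrt{P_j[f_j]}&\le\sqrt{Q_0[f]}+\sum_{i\ge j}\sqrt{P_i[d_i]}\le\sqrt{Q_0[f]}+\sqrt{2Q_1[g]/t_j},\\
\sqrt{t_jP_j[g_j]}&\le\sqrt{Q_1[g]}+\sum_{i<j}\sqrt{t_iP_i[d_i]}\le\sqrt{Q_1[g]}+\sqrt{t_jQ_0[f]}.
\end{align*}
Since $u=f_j+g_j$, we get $P_j\preceq10\hat P(t_j)$. Both $P$ and $\hat P$ vary by at most a factor $2$ on $[t_j,t_{j+1}]$, so $P\asymp\hat P$.

Two positive semidefinite forms can be diagonalized simultaneously, say $Q_0=\sum_i\alpha_iz_i^2$ and $Q_1=\sum_i\beta_iz_i^2$ in linear coordinates $z_i$. Then
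\[
\hat P(t)[u]=\sum_{i:\,\alpha_i\beta_i>0}\frac{\beta_i\,z_i(u,\dots,u)^2}{\beta_i/\alpha_i+t}.
\]
On $[\rho,1]$ we have $s+t\asymp\rho+t$ if $s<\rho$, and $s+t\asymp s(1+t)$ if $s>1$. Hence there are unit vectors $\zeta_i$, weights $\kappa_i>0$ and points $s_i\in[\rho,1]$ with
\[
P(t)\asymp\tilde P(t):=\sum_i\frac{\kappa_i\zeta_i^{\otimes2}}{s_i+t},\qquad c(t)\asymp\operatorname{tr}\tilde P(t)=\sum_i\frac{\kappa_i}{s_i+t}.
\]

\emph{Step 2: positive vectors.} Fix $j$, and abbreviate $c=c(s_j)$, $\eta=\eta(s_j)$ and $M=\tilde P(s_j)$, viewed as a matrix. We have $c\,\eta^{\otimes2}\preceq AM$ for a constant $A$ that depends only on $m$. Put $z=(M+\frac cA\mathrm{Id})^{-1}\eta$. Then
\[
M[z]+\frac cA|z|^2=\ip\eta z\le\sqrt{AM[z]/c}\le M[z]+\frac A{4c},
\]
so $|z|\le A/(2c)$. Therefore $\xi_j:=Mz=\eta-\frac cAz$ lies in $[\frac12,\frac52]^m$. Fix $u$ and put $h_i=|\ip{\zeta_i}u|$. The bound on $z$ also gives
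\begin{equation}\label{avg}
|\ip{\xi_j}u|\lesssim\sum_i\frac{\kappa_ih_i}{s_i+s_j}\Big/\sum_i\frac{\kappa_i}{s_i+s_j}.
\end{equation}

Now fix $t$ and let $\nu_i=\kappa_i/(s_i+t)$. Up to a factor $2$, the weights in (\ref{avg}) equal $\nu_i\chi(s_i)$, where $\chi(s)=\max(s,t)/\max(s,s_j)$. The function $\chi$ is monotone and attains its maximum at $s_j$. It is thus a mixture of indicators of half-lines containing $s_j$. It follows that $|\ip{\xi_j}u|\lesssim h_j^*$, where $h_j^*$ is the largest $\nu$-average of $h$ over the points $s_i$ in such a half-line. The $L^2$ maximal inequality of Hardy and Doob, applied once to left and once to right half-lines, gives $\sum_j\nu_j(h_j^*)^2\le8\sum_j\nu_jh_j^2$. Consequently,
\[
\sum_j\frac{\kappa_j\xi_j^{\otimes2}}{s_j+t}\lesssim\tilde P(t).
\]
The two vectors $\xi_j\pm\frac14\zeta_j$ lie in $[\frac14,3]^m$, and their tensor squares add up to $2\xi_j^{\otimes2}+\frac18\zeta_j^{\otimes2}$. Using both, each with the parameters $\kappa_j$ and $s_j$, proves the lemma.
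\end{IEEEproof}

\subsection*{Completion of the proof}
We may assume $H\not\equiv0$. Choose $\rho=2^{-N}\in(\delta/4,\delta/2]$. Let $\Omega$ be the set of vectors $\omega$ with entries in $\{1,\frac12,\dots,\rho\}$ whose largest entry is $1$ and whose smallest entry is $\rho$. Then
\[
|\Omega|\le m^2(N+1)^{m-2}\lesssim\log^{m-2}(1/\delta).
\]

\emph{Step 1: one family for each $\omega$.} Fix $\omega\in\Omega$, and define $x(t)$ by $x(t)_y=\min(1,t/\omega_y)$. By (\ref{mono}), $H(x(t))$ is nonincreasing and $tH(x(t))=H(x(t)/t)$ is nondecreasing. Let $c(t)$ be the largest $c\ge0$ such that
\begin{equation}\label{cdef}
c\,\eta^{\otimes2}\preceq H(x(t))\ \text{on }T\quad\text{for some }\eta\text{ with }\omega\le\eta\le2\omega.
\end{equation}
The maximum exists because this box is compact and, as $2\rho<1$, contains no constant vector. With $|u|_\omega^2=\sum_y\omega_y^2u_y^2$, define a form on $\R^m$ by
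\[
P_\omega(t)[u]=\min_{u'\in T}\big\{H(x(t))[u']+c(t)|u-u'|_\omega^2\big\}.
\]
Both $c$ and $P_\omega$ inherit the two monotonicity properties, and $P_\omega(t)[u]\le c(t)|u|_\omega^2$. If $(c,\eta)$ satisfies (\ref{cdef}), then
\[
\sqrt c\,|\ip\eta u|\le\|u'\|_{x(t)}+2\sqrt{m\,c(t)}\,|u-u'|_\omega\qquad(u\in\R^m,\ u'\in T),
\]
and hence
\begin{equation}\label{dom}
c\,\eta^{\otimes2}\preceq5m\,P_\omega(t).
\end{equation}
Either $c(\cdot)$ and $P_\omega$ vanish identically, or Lemma \ref{line} applies in the coordinates $\omega_yu_y$. In the latter case it gives $\kappa_i,s_i$ and vectors with $\omega/4\le\eta_i\le3\omega$. Put $a_i=\kappa_i(\eta_i+s_i\one)$. For $x\in\Delta^\circ$ we have $\ip\omega x\in[\rho,1]$ and, on $T$,
\begin{equation}\label{fam}
\sum_iJ_{a_i}(x)=\sum_i\frac{\kappa_i\eta_i^{\otimes2}}{s_i+\ip{\eta_i}x}\asymp P_\omega(\ip\omega x)\preceq H(x).
\end{equation}
The last inequality holds because $x\le x(\ip\omega x)$.

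\emph{Step 2: the families cover $H$.} Let $r\in\Delta_\rho$ and $H(r)[v]>0$, and take $a$ from Lemma \ref{atom}. It is nonconstant, so $a=\kappa(\xi+s\one)$ with $\kappa>0$, $s\ge0$, $\min_y\xi_y=0$ and $\max_y\xi_y=1$. Round the entries of $\eta=\xi+\rho\one$ down to powers of two. This gives $\omega\in\Omega$ with $\omega\le\eta\le2\omega$. Put $t=\ip\omega r$. Since $\ip\xi r\ge\rho$, we have $t\le2\ip\xi r$, and so
\[
\ip a{x(t)}\le\kappa m(2t+s)\le4m\ip ar.
\]
On $T$, the form $J_a(x(t))$ is a multiple of $\eta^{\otimes2}$ and is at most $H(x(t))$. By (\ref{dom}),
\begin{equation}\label{cover}
H(r)[v]\lesssim J_a(r)[v]\le4m\,J_a(x(t))[v]\le20m^2P_\omega(\ip\omega r)[v].
\end{equation}

\emph{Step 3: the channel.} Collect the vectors $a_i$ from all the families. Let $J=\sum_iJ_{a_i}$ and $b=\sum_ia_i$. Take $\lambda\ge2\max_yb_y$, and add the vector $a_0=\lambda\one-b$. Then $W(i|y)=(a_i)_y/\lambda$ is a channel. On $\Delta^\circ$ we have $J_{a_0}\preceq J_b\preceq J$, the second inequality by Cauchy-Schwarz. Hence $J\preceq\lambda I_W\preceq2J$. By (\ref{fam}) and (\ref{cover}),
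\[
H\lesssim\lambda I_W\lesssim|\Omega|\,H\qquad\text{on }\Delta_\rho.
\]

Finally, let $p\in\Delta$ and $q\in\Delta_\delta$. In (\ref{taylor}), $(1-s)H(x_s)=H(q+\frac s{1-s}p)$ is nonincreasing in $s$, and the same is true for $I_W$. Each integral is therefore within a factor $2$ of its part over $[0,\frac12]$, where $x_s\in\Delta_\rho$. Thus
\[
\DG(p\|q)\lesssim\lambda\,\KL(pW\|qW)\lesssim|\Omega|\,\DG(p\|q),
\]
and rescaling $\lambda$ completes the proof. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{multi}(b)}

The obstruction is in the spirit of the known breakdown of two-space interpolation results for three or more spaces \cite{cj}. Let $n=m-1\ge2$ and $v=e_1-e_m$, and define
\[
\varphi(x)=(x_1\cdots x_n)^{1/n}+x_m,\qquad h(x)=\frac1{\varphi(x+\delta\ip\one x\one)}.
\]
The function $h$ is smooth near $\Delta$ and homogeneous of degree $-1$. All its partial derivatives are negative. On $\Delta_\delta$ it satisfies $1/(2\varphi)\le h\le1/\varphi$.

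\emph{Step 1: a loss with $H(x)[v]=h(x)$.} For $M>0$, put
\[
F(x)=\int_0^{x_1}s\,h(x-sv)\,ds+M\sum_{i=2}^nx_i^2,\qquad l(y,x)=F(e_y)-F(x)-\partial_{e_y-x}F(x).
\]
Then $\partial_v^2F=h$. The Hessian of $l(y,\cdot)$ on $T$ is $\nabla^2F-\partial_{e_y-x}\nabla^2F$. By Euler's identity, its value on $v$ is $h-\partial_{e_y-x}h=-\partial h/\partial x_y>0$. The term containing $M$ contributes $2M\sum_{i=2}^nu_i^2$, which vanishes on $T$ only for multiples of $v$. By compactness of $\Delta$ and of the unit sphere of $T$, all these Hessians are positive definite on $\Delta$ once $M$ is large. Their average with weights $x_y$ is $\nabla^2F(x)$, so $F$ is convex. Hence $l$ is admissible, with $H=\nabla^2F$ and $H(x)[v]=h(x)$.

\emph{Step 2: no channel matches $h$.} Suppose that $(\lambda,W)$ has distortion $K$ on $\Delta_\delta\times\Delta_\delta$. With $\nu(dz)=\lambda\ip{a(z)}v^2\mu(dz)$, put
\[
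S(x)=\lambda I_W(x)[v]=\int\frac{\nu(dz)}{\ip{a(z)}x}.
\]
Then $h\le S\le Kh$ in the interior of $\Delta_\delta$. Let $\Lambda=\frac12\log\frac1{2m\delta}$, and assume $\Lambda\ge1$. By homogeneity,
\begin{equation}\label{box}
\frac1{2\varphi}\le S\le\frac K\varphi\qquad\text{on }[e^{-\Lambda},e^\Lambda]^m.
\end{equation}

Let $\theta=2n^2\log(3\Lambda)$. Consider the points $t\in\theta\mathbb Z^n$ with $\sum_it_i=0$ and $\max_i|t_i|\le\Lambda$. Their number $k$ satisfies
\[
\Big(\frac\Lambda{n\theta}\Big)^{n-1}\le k\le(3\Lambda)^n,\qquad\text{so that}\quad k^2e^{-\theta/n}\le1.
\]
Set $x^t=(e^{t_1},\dots,e^{t_n},1)$ and $f_t(z)=1/\ip{a(z)}{x^t}$. Since $\varphi(x^t)=2$, (\ref{box}) gives $\int f_t\,d\nu\ge\frac14$. For $t\ne t'$, the coordinatewise maximum $x^t\vee x^{t'}$ has $\varphi\ge e^{\theta/n}$. Also $\min(f_t,f_{t'})\le2/\ip a{x^t\vee x^{t'}}$. Hence $\int\min(f_t,f_{t'})\,d\nu\le2Ke^{-\theta/n}$.

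The point $x^*=(e^{-\Lambda},\dots,e^{-\Lambda},1)$ lies below every $x^t$. Therefore, with the last sum taken over unordered pairs of distinct points,
\[
\frac1{\ip a{x^*}}\ge\max_tf_t\ge\sum_tf_t-\sum_{\{t,t'\}}\min(f_t,f_{t'}).
\]
Integrating, and using (\ref{box}) at $x^*$, we get $K\ge S(x^*)\ge k/4-Kk^2e^{-\theta/n}\ge k/4-K$. Thus $K\ge\frac18(\Lambda/(n\theta))^{m-2}$, which is the stated bound. \hfill$\square$

\end{document}
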